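# A HYBRID ITERATIVE METHOD FOR MIXED EQUILIBRIUM PROBLEMS WITH STRICTLY η-CONVEX KERNELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Chen approximated a common solution of a mixed equilibrium problem, a variational inequality and finitely many fixed point problems in a Hilbert space by a scheme built on a kernel $(K,\eta)$. We show that their hypotheses reduce the kernel step to the Euclidean one. We then add a half-space correction, which is inactive under those hypotheses. With the same algebraic and Lipschitz conditions on $\eta$ and standard bounds on the parameters, the corrected iterates converge strongly for every continuously differentiable, strictly $\eta$-convex and supercoercive $K$. No uniform convexity, uniform smoothness or firm nonexpansiveness is assumed, and the concave-convex bifunction need not be monotone. The correction may reuse earlier half-spaces, and an example shows that the current half-space alone does not suffice. On a whole space of dimension at least two, and with a constant outer weight, the uncorrected scheme solves all such problems if and only if $K$ is Euclidean.

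*2020 Mathematics Subject Classification.* 47J25, 47H09, 49J40.

*Key words and phrases.* Mixed equilibrium problem, $\eta$-convex kernel, nonexpansive mapping, viscosity approximation, separating half-space.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is a closed convex set with at least two points, and $P_C$ is the metric projection onto $C$. Given $\varphi:C\to\mathbb R$ and $\Theta:C\times C\to\mathbb R$ with $\Theta(x,x)=0$, put
$$\Psi(x,y)=\Theta(x,y)+\varphi(y)-\varphi(x).$$
The solution set of the mixed equilibrium problem is
$$\Omega=\{x\in C:\Psi(x,y)\ge0\ \text{for all }y\in C\}.$$

Let $A:C\to H$ be $\sigma$-inverse-strongly monotone, that is, $\langle Ax-Ay,x-y\rangle\ge\sigma\|Ax-Ay\|^2$ with $\sigma>0$. We write $VI(C,A)$ for the set of $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in C$. Nonexpansive mappings $T_1,\dots,T_N:C\to C$, with fixed point sets $F(T_i)$, and weights $\lambda_{n,i}\in(0,1]$ generate the $W$-mapping
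$$U_{n,0}=I,\qquad U_{n,i}=\lambda_{n,i}T_iU_{n,i-1}+(1-\lambda_{n,i})I,\qquad W_n=U_{n,N}.\tag{1}$$
Set $\Gamma_0=\bigcap_iF(T_i)\cap VI(C,A)$ and $\Gamma=\Gamma_0\cap\Omega$. For a contraction $f:C\to C$ with constant $\rho\in[0,1)$, we seek the point $x^*=P_\Gamma f(x^*)$. It is characterized by
$$x^*\in\Gamma,\qquad\langle f(x^*)-x^*,x-x^*\rangle\le0\quad\forall x\in\Gamma.$$

Ceng and Yao [5] combined Moudafi's viscosity method [14] with the following auxiliary problem, in which $K:C\to\mathbb R$ and $\eta:C\times C\to H$. Given $x\in C$ and $r>0$, find $u=S_rx\in C$ such that
$$\Psi(u,y)+\frac1r\langle K'u-K'x,\eta(y,u)\rangle\ge0\quad\forall y\in C.\tag{2}$$
Zhang and Chen [20] incorporated the projected step of Iiduka and Takahashi [9] and studied
$$\begin{cases}u_n=S_{r_n}x_n,\\ x_{n+1}=\alpha_nf(W_nx_n)+\beta_nx_n+\gamma_nW_nP_C(u_n-\lambda_nAu_n).\end{cases}\tag{3}$$
Their Theorem 3.1 gives $x_n\to x^*$. Among its hypotheses, $\eta$ is $\lambda$-Lipschitz, $K$ is $\eta$-strongly convex with constant $\mu$, the derivative $K'$ is $\nu$-Lipschitz and sequentially weak-to-strong continuous, $\mu\ge\lambda\nu$, and $S_{r_n}$ is firmly nonexpansive. Lemma 2.2 below shows that (2) is then the ordinary Euclidean resolvent step. For other kernels, $S_r$ and $T_i$ are controlled by different distances, and (3) can stall at a non-solution.

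Two lines of work treat non-Euclidean kernels. Bregman methods, such as those of Reich and Sabach [15] and recently Uba [19], replace nonexpansiveness by its analogue for the Bregman distance and use total convexity of the kernel. The second line is closer to ours. It follows the auxiliary step by a projection onto a separating half-space, as in Solodov and Svaiter [17] and Konnov [12]. Bùi and Combettes [3] and Giselsson [8] developed this idea for nonlinear kernels; see also the survey [6]. The convergence theorems in [3] assume that a vanishing distance to the half-space forces the residuals of the auxiliary step to vanish. This holds for strongly monotone Lipschitz kernels, but it does not follow from continuity and strict convexity.

We introduce a scheme that needs no such uniformity. For antisymmetric, Lipschitz $\eta$ that is affine in its first variable, there is a unique vector $w(x,u)\in\overline{\operatorname{span}}(C-C)$ with
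$$\langle K'x-K'u,\eta(y,u)\rangle=\langle w(x,u),y-u\rangle\quad\forall y\in C.\tag{4}$$
For example, $w(x,u)=K'x-K'u$ if $C=H$ and $\eta(y,u)=y-u$. Put
$$\Pi(x,u)=\{z\in H:\langle w(x,u),z-u\rangle\le0\}.$$
Fix any $\tau>0$. Starting from $x_0\in C$ and $m_0=0$, define
$$\begin{cases}u_n=S_{r_n}x_n,\qquad w_n=w(x_n,u_n),\qquad\Pi_n=\Pi(x_n,u_n),\\ G_n=\text{a set farthest from }x_n\text{ among }\Pi_n\text{ and the }\Pi_j,\ 0\le j<m_n,\\ v_n=P_CP_{G_n}x_n,\\ x_{n+1}=\alpha_nf(W_nx_n)+\beta_nx_n+\gamma_nW_nP_C(v_n-\lambda_nAv_n),\end{cases}\tag{5}$$
and
$$m_{n+1}=\begin{cases}m_n&\text{if }\ 2^{m_n}\operatorname{dist}(x_n,\Pi_n)\ge\max\{\|x_n-u_n\|,\|w_n\|/\tau\},\\ m_n+1&\text{otherwise.}\end{cases}\tag{6}$$
Each iteration solves one auxiliary problem, and $P_{G_n}$ has a closed form. Rule (6) brings one more old half-space into use whenever the new one is too close to $x_n$.

Theorem 3.1 proves $x_n\to x^*$ for every continuously differentiable, strictly $\eta$-convex and supercoercive $K$, under the assumptions on data and parameters listed in Section 2. Under the hypotheses of [20], and with $\tau=\mu$, scheme (5) is exactly (3). Theorems 3.2–3.4 examine what happens when the old half-spaces, or the whole correction, are omitted.

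Several ingredients are borrowed. The farthest half-space rule goes back to Agmon [1]. Retaining old constraints, and proving convergence before identifying the limit, are ideas from the shrinking projection method [18, 11]. The subsequence argument that avoids conditions on parameter differences is standard [13, 16, 4]. What we add is rule (6), the convergence theorem for kernels without uniformity, and the two necessity results.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. The following standard facts can be found in [2].

- Metric projections are firmly nonexpansive.
- A proper lower semicontinuous convex function is weakly lower semicontinuous and has a continuous affine minorant.
- The sets $F(T_i)$ and $VI(C,A)$ are closed and convex.
- If $y_n\in C$, $y_n\rightharpoonup y$ and $y_n-T_iy_n\to0$, then $y\in F(T_i)$ (demiclosedness).
- If $x\in C$ and $\langle Az,z-x\rangle\ge0$ for all $z\in C$, then $x\in VI(C,A)$ (Minty's lemma).

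Our **standing assumptions** on the data are that $A$, $T_i$, $f$ are as in Section 1, $\Gamma\ne\emptyset$, $\varphi$ is convex and lower semicontinuous, $\Theta(x,x)=0$, and

**(H)** $\Theta(\cdot,y)$ is concave and upper semicontinuous, and $\Theta(x,\cdot)$ is convex, for all $x,y\in C$.

This is (H2)–(H3) of [20]. We do not assume its monotonicity condition (H1). The function $\Psi$ also satisfies (H), so $\Psi(\cdot,y)$ is weakly upper semicontinuous and $\Omega$ is closed and convex.

A kernel $(K,\eta)$ is called **admissible** if the following hold.

**(K1)** $\eta(x,y)=-\eta(y,x)$, $\eta$ is affine in its first variable, and $\|\eta(x,y)\|\le\lambda\|x-y\|$ for some $\lambda>0$.

**(K2)** $K$ is Fréchet differentiable on $C$, $K':C\to H$ is norm continuous, and $K$ is strictly $\eta$-convex:
$$D(y,x):=K(y)-K(x)-\langle K'x,\eta(y,x)\rangle>0\quad\text{for }y\ne x.$$

**(K3)** $K(y)/\|y\|\to\infty$ as $\|y\|\to\infty$ in $C$. This is void when $C$ is bounded.

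We call $K$ $\eta$-strongly convex with constant $\mu>0$ if $D(y,x)\ge\frac\mu2\|y-x\|^2$. This implies (K3), so the kernels of [20] are admissible.

The parameters are subject to the following conditions.

**(P1)** $\alpha_n,\beta_n,\gamma_n\in[0,1)$ have sum $1$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $0<\liminf\beta_n\le\limsup\beta_n<1$.

**(P2)** $\inf r_n>0$ and $\lambda_n\in[a,b]\subset(0,2\sigma)$.

**(P3)** $\liminf_n\lambda_{n,i}>0$ for $i\le N$, and $\limsup_n\lambda_{n,i}<1$ for $i<N$.

**Lemma 2.1** (Fan [7]). *Let $M(y)$, $y\in C$, be weakly compact subsets of $H$. If $\operatorname{conv}\{y_1,\dots,y_k\}\subset\bigcup_iM(y_i)$ for every finite subset of $C$, then $\bigcap_{y\in C}M(y)\neq\emptyset$.*

**Lemma 2.2.** *Let $(K,\eta)$ be admissible.*

(i) *$\eta$ is affine and $3\lambda$-Lipschitz in each variable. The vector in (4) exists and is unique, and*
$$\|w(x,u)\|\le3\lambda\|K'x-K'u\|,\qquad\langle w(x,u),x-u\rangle=D(x,u)+D(u,x).\tag{7}$$

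(ii) *$K$ is convex, and $\langle K'x,\eta(y,x)\rangle=\langle K'x,y-x\rangle$ for all $x,y\in C$.*

(iii) *If $K$ is $\eta$-strongly convex with constant $\mu$, $K'$ is $\nu$-Lipschitz and $\mu\ge\lambda\nu$, then $w(x,u)=\mu(x-u)$.*

*Proof.* (i) By antisymmetry, $\eta$ is also affine in its second variable and vanishes on the diagonal. Hence
$$\eta(y,u)-\eta(y',u)=4\eta\Big(\frac{y+u}2,\frac{y'+u}2\Big)-\eta(y,y'),$$
and the right side has norm at most $3\lambda\|y-y'\|$.

The left side $g(y)$ of (4) is therefore affine and Lipschitz in $y$, and $g(u)=0$. Every element of $\operatorname{span}(C-C)$ has the form $t(y-y')$ with $t\ge0$ and $y,y'\in C$. Since $g$ is affine, $t(y-y')\mapsto t(g(y)-g(y'))$ is a well-defined linear functional. Its norm is at most $3\lambda\|K'x-K'u\|$, and the Riesz theorem gives $w(x,u)$. Taking $y=x$ in (4) gives the identity in (7).

(ii) $K$ is the supremum of the affine functions $K(x)+\langle K'x,\eta(\cdot,x)\rangle$, so it is convex. Put $y_t=(1-t)x+ty$. Then $\eta(y_s,y_t)=(s-t)\eta(y,x)$. By (K2), the function
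$$s\mapsto K(y_s)-(s-t)\langle K'y_t,\eta(y,x)\rangle$$
is minimal at $s=t$. For $0<t<1$ this gives $\langle K'y_t,y-x\rangle=\langle K'y_t,\eta(y,x)\rangle$. Now let $t\downarrow0$.

(iii) We have
$$\mu\|x-y\|^2\le\langle K'x-K'y,\eta(x,y)\rangle\le\|K'x-K'y\|\,\|\eta(x,y)\|\le\lambda\nu\|x-y\|^2.$$
Since $\mu\ge\lambda\nu$, equality holds throughout. Thus $\mu=\lambda\nu$, the map $K'/\nu$ is an isometry, and $\eta(x,y)=\frac\lambda\nu(K'x-K'y)$. By polarization,
$$\langle K'x-K'u,\eta(y,u)\rangle=\frac\lambda\nu\langle K'x-K'u,K'y-K'u\rangle=\mu\langle x-u,y-u\rangle.\qquad\square$$

By (4), the auxiliary problem (2) reads
$$r\Psi(u,y)\ge\langle w(x,u),y-u\rangle\quad\forall y\in C.\tag{8}$$
In the next lemma concavity takes the place of monotonicity, as it does in Iusem's work on diagonal subdifferentials [10].

**Lemma 2.3.** *Let $(K,\eta)$ be admissible, $x\in C$ and $r>0$. Then (2) has a unique solution $u=S_rx$, and $\Omega\subset\Pi(x,u)$. Moreover,*
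$$K(u)\le K(z)+\lambda\|K'x\|\,\|u-z\|\quad\forall z\in C\cap\Pi(x,u).\tag{9}$$

*Proof.* Define
$$\Phi(u,y)=r\Psi(u,y)+K(y)-K(u)-\langle K'x,\eta(y,u)\rangle,\qquad M(y)=\{u\in C:\Phi(u,y)\ge0\}.$$
The function $\Phi(\cdot,y)$ is concave and upper semicontinuous, so $M(y)$ is closed and convex. Since $\Psi(\cdot,y)$ has a continuous affine majorant, (K3) shows that $M(y)$ is bounded. If $u=\sum t_iy_i$ is a convex combination, then $0=\Phi(u,u)\le\sum t_i\Phi(u,y_i)$, so $u$ lies in some $M(y_i)$.

Lemma 2.1 now gives $u\in C$ with $\Phi(u,\cdot)\ge0$. Evaluating at $u+t(y-u)$, $0<t\le1$, we get
$$0\le r\Psi(u,y)+\frac{K(u+t(y-u))-K(u)}t-\langle K'x,\eta(y,u)\rangle.$$
Letting $t\downarrow0$ and using Lemma 2.2(ii) yields (2).

Next suppose that $r\Psi(u,\cdot)\ge\langle g,\cdot-u\rangle$ and $r\Psi(u',\cdot)\ge\langle g',\cdot-u'\rangle$ on $C$. With $c=(u+u')/2$, concavity gives
$$0=r\Psi(c,c)\ge\frac r2\big(\Psi(u,c)+\Psi(u',c)\big)\ge\frac14\langle g-g',u'-u\rangle.$$
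Taking $g=w(x,u)$, $u'\in\Omega$ and $g'=0$ proves $\Omega\subset\Pi(x,u)$. If instead $u'$ is a second solution of (2) and $g'=w(x,u')$, then (4) gives
$$0\ge\langle K'u'-K'u,\eta(u',u)\rangle=D(u,u')+D(u',u),$$
so $u'=u$.

Finally, for $z\in C\cap\Pi(x,u)$ we have
$$\langle K'x,\eta(z,u)\rangle\le\langle K'u,\eta(z,u)\rangle\le K(z)-K(u),$$
which implies (9). $\square$

Part (ii) of the next lemma replaces the usual uniformity assumptions. It does not require $u_n$ or $w(x_n,u_n)$ to converge strongly.

**Lemma 2.4.** *Let $(K,\eta)$ be admissible, $x_n\in C$, $\inf r_n>0$ and $u_n=S_{r_n}x_n$.*

(i) *If $x_n\rightharpoonup x$, $x_n-u_n\to0$ and $w(x_n,u_n)\to0$, then $x\in\Omega$.*

(ii) *If $x_n\to x$ and $x\in\Pi(x_n,u_n)$ for all $n$, then $D(u_n,x)\to0$, $u_n\rightharpoonup x$ and $x\in\Omega$.*

*Proof.* (i) Here $u_n\rightharpoonup x$, and (8) gives $\Psi(x,y)\ge\limsup\Psi(u_n,y)\ge0$ for all $y\in C$.

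(ii) We have $K'x_n\to K'x$. By (9) with $z=x$ and (K3), the sequence $(u_n)$ is bounded. The hypothesis $x\in\Pi(x_n,u_n)$ says that
$$\langle K'x_n,\eta(x,u_n)\rangle\le\langle K'u_n,\eta(x,u_n)\rangle.\tag{10}$$
Therefore
$$D(u_n,x)+D(x,u_n)=\langle K'x-K'u_n,\eta(x,u_n)\rangle\le\langle K'x-K'x_n,\eta(x,u_n)\rangle\to0.$$
The nonnegative function $D(\cdot,x)$ is weakly lower semicontinuous and vanishes only at $x$. Hence $u_n\rightharpoonup x$. Continuous affine functions on $C$ are weakly continuous, so
$$\langle K'x_n,\eta(y,u_n)\rangle\to\langle K'x,\eta(y,x)\rangle=\langle K'x,y-x\rangle\quad\forall y\in C.\tag{11}$$

Fix $y\in C$ and $t\in(0,1)$, and put $y_t=(1-t)x+ty$. By (K2), the affinity of $\eta$ and (10),
$$K(y_t)\ge K(u_n)+(1-t)\langle K'x_n,\eta(x,u_n)\rangle+t\langle K'u_n,\eta(y,u_n)\rangle.$$
The middle term tends to $0$ by (11), and $\liminf K(u_n)\ge K(x)$. Thus
$$\limsup_n\langle K'u_n,\eta(y,u_n)\rangle\le\frac{K(y_t)-K(x)}t.$$
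As $t\downarrow0$, the right side tends to $\langle K'x,y-x\rangle$. With (4) and (11), this gives
$$\liminf_n\langle w(x_n,u_n),y-u_n\rangle\ge0.$$
Since $\inf r_n>0$, inequality (8) yields $\Psi(x,y)\ge\limsup\Psi(u_n,y)\ge0$. $\square$

The last lemma adapts the argument of [13, 16] to our iteration.

**Lemma 2.5.** *Assume (P1)–(P3). Let $Z$ and $G_n$ be closed convex sets with $Z\subset G_n$ for all $n$ and $Z\cap\Gamma_0\ne\emptyset$. Let $(x_n)\subset C$ and $(v_n)$ satisfy the last two lines of (5). Suppose that, for every subsequence,*
$$x_{n_k}\rightharpoonup\bar x\ \text{ and }\ \operatorname{dist}(x_{n_k},G_{n_k})\to0\quad\Longrightarrow\quad\bar x\in Z.\tag{12}$$
*Then $x_n\to q$ and $v_n\to q$, where $q=P_{Z\cap\Gamma_0}f(q)$.*

*Proof.* The point $q$ exists and is unique by the contraction principle. Put $y_n=P_C(v_n-\lambda_nAv_n)$. We have $\|v_n-x_n\|\le\operatorname{dist}(x_n,G_n)$. Since $q\in C\cap G_n$ and $q=P_C(q-\lambda_nAq)$, firm nonexpansiveness of projections gives
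$$\begin{aligned}\|v_n-q\|^2&\le\|x_n-q\|^2-\operatorname{dist}(x_n,G_n)^2,\\ \|y_n-q\|^2&\le\|v_n-q\|^2-\lambda_n(2\sigma-\lambda_n)\|Av_n-Aq\|^2\\ &\qquad-\|v_n-y_n-\lambda_n(Av_n-Aq)\|^2.\end{aligned}\tag{13}$$
Let
$$\Delta_{n,i}=\|y_n-q\|^2-\|U_{n,i}y_n-q\|^2,\qquad\xi_{n,i}=\|T_iU_{n,i-1}y_n-y_n\|,\qquad\xi_{n,0}=0.$$
Then $\Delta_{n,0}=0$, and (1) gives
$$\Delta_{n,i}\ge\lambda_{n,i}\Delta_{n,i-1}+\lambda_{n,i}(1-\lambda_{n,i})\xi_{n,i}^2\ge0.\tag{14}$$
In particular, $\|W_ny_n-q\|\le\|x_n-q\|$. As $W_n$ is nonexpansive and fixes $q$,
$$\|x_{n+1}-q\|\le(1-(1-\rho)\alpha_n)\|x_n-q\|+\alpha_n\|f(q)-q\|.$$
So $(x_n)$, $(v_n)$ and $(y_n)$ are bounded.

Put $e_n=\|x_n-q\|^2$, $\theta_n=\gamma_n/(1-\alpha_n)$ and $z_n=(1-\theta_n)x_n+\theta_nW_ny_n$. Then
$$\delta_n:=e_n-\|z_n-q\|^2=\theta_n\big(e_n-\|W_ny_n-q\|^2\big)+\theta_n(1-\theta_n)\|x_n-W_ny_n\|^2\ge0.$$
With $b_n=\langle f(q)-q,x_{n+1}-q\rangle$, we obtain
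$$\begin{aligned}e_{n+1}&\le\|(1-\alpha_n)(z_n-q)+\alpha_n(f(W_nx_n)-f(q))\|^2+2\alpha_nb_n\\ &\le(1-(1-\rho^2)\alpha_n)e_n+2\alpha_nb_n-(1-\alpha_n)\delta_n.\end{aligned}\tag{15}$$

We claim that $\limsup b_n\le0$ along every subsequence on which $\delta_n\to0$. In proving this, all limits are taken along that subsequence.

By (P1), $x_n-W_ny_n\to0$ and $e_n-\|W_ny_n-q\|^2\to0$. Hence $x_{n+1}-x_n\to0$, and (13)–(14) give
$$\operatorname{dist}(x_n,G_n)\to0,\qquad x_n-v_n\to0,\qquad v_n-y_n\to0,\qquad\Delta_{n,N}\to0.$$
By (P3) and downward induction in (14), $\xi_{n,i}\to0$ for $i<N$. Also $\xi_{n,N}=\|W_ny_n-y_n\|/\lambda_{n,N}\to0$. It follows that
$$\|T_iy_n-y_n\|\le\xi_{n,i}+\xi_{n,i-1}\to0.$$

Let $\bar x$ be a weak cluster point of the subsequence. It lies in $Z$ by (12), and in each $F(T_i)$ by demiclosedness. For $z\in C$, monotonicity of $A$ and the definition of $y_n$ give
$$\langle Az,z-v_n\rangle\ge\langle Av_n,z-v_n\rangle\ge\frac1{\lambda_n}\langle v_n-y_n,z-y_n\rangle+\langle Av_n,y_n-v_n\rangle\to0.$$
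By Minty's lemma, $\bar x\in VI(C,A)$. Thus $\bar x\in Z\cap\Gamma_0$ and $\langle f(q)-q,\bar x-q\rangle\le0$. This proves the claim.

Now let $\varepsilon>0$. Then $2\alpha_nb_n-(1-\alpha_n)\delta_n\le\varepsilon\alpha_n$ for all large $n$. Indeed, along a subsequence violating this inequality we would have $b_n>\varepsilon/2$ and $\delta_n=O(\alpha_n)$, contrary to the claim. So (15) gives
$$e_{n+1}\le(1-(1-\rho^2)\alpha_n)e_n+\varepsilon\alpha_n$$
for large $n$. Since $\sum\alpha_n=\infty$, we get $\limsup e_n\le\varepsilon/(1-\rho^2)$. Hence $x_n\to q$, and $v_n\to q$ by (13). $\square$

## 3. Main results

**Theorem 3.1.** *Let the standing assumptions and (P1)–(P3) hold, let $(K,\eta)$ be admissible, and let $\tau>0$. Then (5)–(6) is well defined and has the following properties.*

(a) *The sequences $(x_n)$ and $(v_n)$ converge strongly to $x^*=P_\Gamma f(x^*)$.*

(b) *We have $u_n\rightharpoonup x^*$ and $D(u_n,x^*)\to0$. In particular, $u_n\to x^*$ if $K$ is $\eta$-strongly convex.*

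(c) *Suppose that $K$ is $\eta$-strongly convex with constant $\mu$ and that $K'$ is $\nu$-Lipschitz. With $\kappa=3\lambda\nu/\mu$,*
$$m_n\le\big\lceil\log_2\big(\kappa\max\{1,\kappa\mu/\tau\}\big)\big\rceil\quad\forall n.$$
*If moreover $\mu\ge\lambda\nu$ and $\tau\ge\mu$, then $m_n=0$ and $v_n=u_n$ for all $n$, so that (5) coincides with (3).*

*Proof.* By Lemma 2.3 and the inequality $m_n\le n$, the scheme is well defined, and $\Omega\subset\Pi_n$ for all $n$. The integer sequence $(m_n)$ is nondecreasing. To prove (a) we distinguish two cases.

*Case 1: $m_n=m$ for all large $n$.* By (6) and the choice of $G_n$,
$$\max\{\|x_n-u_n\|,\|w_n\|/\tau\}\le2^m\operatorname{dist}(x_n,\Pi_n)\le2^m\operatorname{dist}(x_n,G_n)$$
for all large $n$. Lemma 2.4(i) therefore gives (12) with $Z=\Omega$, and Lemma 2.5 yields (a).

*Case 2: $m_n\to\infty$.* Put $Z=\bigcap_{j\ge0}\Pi_j$. Then $\Omega\subset Z\subset G_n$ for all $n$. For each fixed $j$ we eventually have $j<m_n$, and then
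$$\operatorname{dist}(x_n,\Pi_j)\le\operatorname{dist}(x_n,G_n).$$
Since $\operatorname{dist}(\cdot,\Pi_j)$ is weakly lower semicontinuous, (12) holds. By Lemma 2.5, $x_n$ and $v_n$ converge strongly to $q=P_{Z\cap\Gamma_0}f(q)$.

The limit $q$ lies in every $\Pi_n$, so Lemma 2.4(ii) gives $q\in\Omega$. Thus $q\in\Gamma\subset Z\cap\Gamma_0$. It follows that $q=P_\Gamma f(q)$, that is, $q=x^*$.

Part (b) follows from (a) and Lemma 2.4(ii), because $x^*\in\Omega\subset\Pi_n$.

For (c), note that $m_{n+1}=m_n$ if $u_n=x_n$. If $u_n\ne x_n$, then (7) gives
$$\|w_n\|\le\kappa\mu\|x_n-u_n\|,\qquad\operatorname{dist}(x_n,\Pi_n)=\frac{\langle w_n,x_n-u_n\rangle}{\|w_n\|}\ge\frac{\|x_n-u_n\|}\kappa.$$
So the counter stops once $2^{m_n}\ge\kappa\max\{1,\kappa\mu/\tau\}$.

If $\mu\ge\lambda\nu$, then $w_n=\mu(x_n-u_n)$ by Lemma 2.2(iii). Hence $P_{\Pi_n}x_n=u_n$ and $\operatorname{dist}(x_n,\Pi_n)=\|x_n-u_n\|$. For $\tau\ge\mu$, the inequality in (6) always holds with $m_n=0$, and so $v_n=u_n$. $\square$

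**Remark 1.** Parts (a)–(c) contain [20, Theorem 3.1], read with the weight bounds (P3). The upper bound appears in Lemma 2.2 of [20]. A lower bound is not stated there, but it cannot simply be omitted. To see this, take $C=[0,1]$, $N=1$, $T_1\equiv0$, $f\equiv1$, zero $\Theta,\varphi,A$, and $\lambda_{n,1}=\alpha_n^2>0$. Then $x_n\to1$, whereas $\Gamma=\{0\}$.

Theorem 3.1(a) weakens $\eta$-strong convexity to (K2)–(K3) and removes the following hypotheses of [20]:

- the inequality $\mu\ge\lambda\nu$ and the firm nonexpansiveness of $S_{r_n}$;
- the Lipschitz continuity and weak-to-strong continuity of $K'$;
- the monotonicity of $\Theta$ and the separate coercivity condition on the auxiliary problem;
- all conditions on differences of consecutive parameters.

In [20], the isometry $K'/\nu$ is weak-to-strong continuous, so closed bounded subsets of $C$ must be compact. Here $C$ has no such restriction. For instance, on $C=\ell^2$ with $\eta(y,u)=y-u$, both
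$$K(y)=\tfrac12\|y\|^2+\sum_{i\ge1}y_i^{2i}\qquad\text{and}\qquad K(y)=\sum_{i\ge1}2^{-i}y_i^2+\max\{0,\|y\|-1\}^2$$
are admissible. The first is unbounded on a ball. The second is not totally convex at $0$, since $\inf_{\|y\|=1}D(y,0)=0$.

Call (5) with $m_n\equiv0$, and without rule (6), the *one-cut scheme*. For uniform kernels it is enough. The next result is the counterpart, in the present setting, of the convergence theorems in [3].

**Theorem 3.2.** *In addition to the assumptions of Theorem 3.1, suppose that $K'$ is uniformly continuous on bounded sets. Suppose also that, for bounded sequences in $C$,*
$$D(y_n,z_n)+D(z_n,y_n)\to0\quad\Longrightarrow\quad y_n-z_n\to0.$$
*Then the one-cut scheme satisfies $x_n\to x^*$. Both additional assumptions hold automatically if closed bounded subsets of $C$ are compact.*

*Proof.* We verify (12) with $Z=\Omega$ and $G_n=\Pi_n$. Suppose that $x_n\rightharpoonup\bar x$ and $\operatorname{dist}(x_n,\Pi_n)\to0$ along a subsequence, and work along it.

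Uniform continuity makes $K'$ bounded on bounded convex subsets of $C$. By (9) with $z=x^*$ and (K3), $(u_n)$ is bounded. By (7), $(w_n)$ is bounded too, and
$$D(x_n,u_n)+D(u_n,x_n)=\|w_n\|\operatorname{dist}(x_n,\Pi_n)\to0.$$
Hence $x_n-u_n\to0$, and then $w_n\to0$. Lemma 2.4(i) gives $\bar x\in\Omega$, so Lemma 2.5 applies.

The final assertion follows from compactness, the continuity of $K'$ and $D$, and (K2). $\square$

For general admissible kernels, the old half-spaces in (5) cannot be dropped.

**Theorem 3.3.** *Let $\alpha_n\in(0,\frac15]$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\beta_n=\gamma_n=(1-\alpha_n)/2$. There exist a bounded set $C$ in a separable Hilbert space, an admissible kernel with $K$ $\eta$-strongly convex, data satisfying the standing assumptions, numbers $r_n\ge1$ and a starting point such that the one-cut scheme converges weakly to a point outside $\Gamma$ and has no strongly convergent subsequence.*

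*Proof.* We first construct the orbit and then a kernel that produces it.

*The orbit.* Let $E$ be a Hilbert space with orthonormal basis $h,h_0,h_1,\dots$. Put
$$c_n=\frac{3-6\alpha_n+13\alpha_n^2}{3(1-\alpha_n)},\qquad s_0=h_0,\qquad s_{n+1}=c_ns_n+\sqrt{1-c_n^2}\,h_{n+1},\qquad x_n=\frac{2h+s_n}4.$$
Since $0<c_n\le1-\alpha_n/8$, the $s_n$ are distinct unit vectors and $s_n\rightharpoonup0$. Thus $x_n\rightharpoonup h/2$, and $(x_n)$ has no strongly convergent subsequence.

Define $v_n$ by
$$x_{n+1}=\alpha_nh+\tfrac12(1-\alpha_n)(x_n+v_n).\tag{16}$$
Then $v_n\ne x_n$, because $v_n$ has a nonzero $h_{n+1}$-coordinate. Moreover,
$$2(1-\alpha_n)\Big(v_n-\frac{x_n}2\Big)=\frac{1-5\alpha_n}2\,h+s_{n+1}-\frac34(1-\alpha_n)s_n.$$
The squared norm of the right side is
$$\frac{(1-5\alpha_n)^2}4+1+\frac9{16}(1-\alpha_n)^2-\frac32(1-\alpha_n)c_n=\frac5{16}(1-\alpha_n)^2.$$
Since $\|x_n\|^2=5/16$, we get $\|v_n-x_n/2\|=\|x_n\|/2$. Equivalently, $v_n\perp x_n-v_n$.

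Set
$$w_n=\frac{\|x_n\|^2}{\|x_n-v_n\|^2}(x_n-v_n).$$
Then $v_n$ is the projection of $x_n$ onto $\{z:\langle w_n,z\rangle\le0\}$, and $\|v_n\|<1$. Also $x_n-w_n\perp x_n$, so there is a skew-adjoint operator $B_n$ on $E$, of rank at most two, with $B_nx_n=x_n-w_n$.

*The kernel.* Let $\Lambda$ be the Hilbert space of skew-adjoint Hilbert–Schmidt operators on $E$. Choose pairwise disjoint closed balls centred at the $x_n$, with radii tending to $0$. They form a locally finite family. Choose smooth functions $\chi_n$ supported in these balls with $\chi_n(x_n)=1$, and put $B(x)=\sum_n\chi_n(x)B_n$. Then $B:E\to\Lambda$ is smooth.

Let $H=E\oplus E\oplus\Lambda$. Identify $E$ with the first summand, and let $C$ be its closed unit ball. For $y,u\in E$, define $y\wedge u\in\Lambda$ by $\langle R,y\wedge u\rangle=\langle Ru,y\rangle$ for all $R\in\Lambda$. Put
$$\eta(y,u)=(y-u,\ y-u,\ y\wedge u).$$
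Since $y\wedge u=(y-u)\wedge u$, condition (K1) holds on $C$ with $\lambda=\sqrt3$. Let $K$ be the restriction to $C$ of the smooth function
$$(x,z,R)\mapsto\tfrac12\|x\|^2-\langle B(x)x,z\rangle+\langle B(x),R\rangle,$$
with derivative $K'x=(x,-B(x)x,B(x))$ at $x\in C$. Skew-adjointness gives
$$\langle K'x,\eta(y,u)\rangle=\langle x,y-u\rangle+\langle B(x)(u-x),y-u\rangle.$$
It follows that
$$D(y,x)=\tfrac12\|y-x\|^2,\qquad w(x,u)=(I-B(x))(x-u).$$
So the kernel is admissible, $K$ is $\eta$-strongly convex, and $w(x_n,0)=w_n$.

*The data.* Take $\Theta=0$, $\varphi=\|\cdot\|$, $A=0$, $T_i=I$, $f\equiv h$ and $r_n=\max\{1,\|w_n\|\}$. Then $\Gamma=\{0\}$. Since $r_n\|y\|\ge\langle w_n,y\rangle$, inequality (8) shows that $S_{r_n}x_n=0$. Therefore $P_CP_{\Pi_n}x_n=v_n$, and (16) is the one-cut scheme. Its weak limit $h/2$ is not in $\Gamma$. $\square$

This example uses a nontrivial $\eta$. We do not know whether the one-cut scheme can fail when $\eta(y,u)=y-u$.

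Finally, we determine when the correction can be omitted altogether.

**Theorem 3.4.** *Let $C=H$ with $\dim H\ge2$, and let $(K,\eta)$ be admissible. Fix $N$, $\sigma$ and parameters satisfying (P1)–(P3), with $\lambda_{n,N}=\ell$ independent of $n$. The following are equivalent.*

(a) *Scheme (3) converges strongly to $x^*$ for all data satisfying the standing assumptions and every $x_0$.*

(b) *$K$ is Euclidean: $K-\frac c2\|\cdot\|^2$ is affine for some $c>0$.*

*If (b) fails, there are such data, with $\Theta=0$ and $A=0$, for which (3) has a constant orbit outside $\Gamma$.*

*Proof.* By Lemma 2.2(i), the map $x\mapsto\eta(y,x)-\eta(u,x)$ is affine and bounded on $H$. It is therefore constant, equal to its value $\eta(y,u)$ at $x=u$. Lemma 2.2(ii) now gives $\langle K'x,\eta(y,u)\rangle=\langle K'x,y-u\rangle$. Hence
$$w(x,u)=K'x-K'u.$$

If (b) holds, then $w(x,u)=c(x-u)$. As in the proof of Theorem 3.1(c), scheme (5)–(6) with $\tau=c$ coincides with (3). This gives (a).

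Next suppose that $K'x-K'u$ is a multiple of $x-u$ for all $x\ne u$. Write $K'x-K'0=c(x)x$ for $x\ne0$. For linearly independent $x,u$, the vector $c(x)x-c(u)u$ is a multiple of $x-u$, so $c(x)=c(u)$. Since $\dim H\ge2$, the function $c(\cdot)$ is constant. It is positive by (7), so (b) holds.

Consequently, if (b) fails, there are $x,u$ such that $w=K'x-K'u$ and $x-u$ are linearly independent. Let $r=\inf r_n$, and put
$$\varphi(y)=\frac1r\max\{0,\langle w,y-u\rangle\},\qquad Q=\Big\{y:\langle x-u,y-u\rangle\ge\frac{\|x-u\|^2}\ell\Big\}.\tag{17}$$
Take $\Theta=0$, $A=0$, $T_i=I$ for $i<N$, $T_N=P_Q$, $f\equiv x$ and $x_0=x$. Then $\Omega=\Pi(x,u)$. The half-spaces $\Omega$ and $Q$ have linearly independent normals, so $\Gamma=\Omega\cap Q\ne\emptyset$.

By (8), $S_{r_n}x=u$. Also $P_Qu=u+(x-u)/\ell$, so $W_nu=x$. Thus (3) gives $x_n=x$ for all $n$. But $\langle w,x-u\rangle>0$ by (7), so $x\notin\Gamma$. $\square$

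**Remark 2.** If $K$ is quadratic and not Euclidean, the failure occurs for variable weights as well. Use the same data with $\ell$ replaced by $1$ in (17). Then $S_{r_n}$ maps the segment $[u,x]$ to $u$, and $T_N$ maps it to $x$. So the orbit of (3) stays in this segment, which misses $\Gamma$.

This applies to $K(y)=\frac12(y_1^2+(1+\varepsilon)y_2^2)$ on $\mathbb R^2$ with $\eta(y,u)=y-u$, for which $\lambda\nu/\mu=1+\varepsilon$. Thus (3) can fail for every $\varepsilon>0$, while (5)–(6) converges by Theorem 3.1.

## References

[1] S. Agmon, *The relaxation method for linear inequalities*, Canad. J. Math. 6 (1954), 382–392.

[2] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[3] M. N. Bùi and P. L. Combettes, *Warped proximal iterations for monotone inclusions*, J. Math. Anal. Appl. 491 (2020), 124315.

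[4] A. Cegielski, S. Reich and R. Zalas, *Regular sequences of quasi-nonexpansive operators and their applications*, SIAM J. Optim. 28 (2018), 1508–1532.

[5] L. C. Ceng and J. C. Yao, *A hybrid iterative scheme for mixed equilibrium problems and fixed point problems*, J. Comput. Appl. Math. 214 (2008), 186–201.

[6] P. L. Combettes, *The geometry of monotone operator splitting methods*, arXiv:2310.08443.

[7] K. Fan, *A generalization of Tychonoff's fixed point theorem*, Math. Ann. 142 (1961), 305–310.

[8] P. Giselsson, *Nonlinear forward-backward splitting with projection correction*, SIAM J. Optim. 31 (2021), 2199–2226.

[9] H. Iiduka and W. Takahashi, *Strong convergence theorems for nonexpansive mappings and inverse-strongly monotone mappings*, Nonlinear Anal. 61 (2005), 341–350.

[10] A. N. Iusem, *On the maximal monotonicity of diagonal subdifferential operators*, J. Convex Anal. 18 (2011), 489–503.

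[11] Y. Kimura and W. Takahashi, *On a hybrid method for a family of relatively nonexpansive mappings in a Banach space*, J. Math. Anal. Appl. 357 (2009), 356–363.

[12] I. V. Konnov, *Combined Relaxation Methods for Variational Inequalities*, Springer, 2001.

[13] P.-E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal. 16 (2008), 899–912.

[14] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl. 241 (2000), 46–55.

[15] S. Reich and S. Sabach, *Two strong convergence theorems for Bregman strongly nonexpansive operators in reflexive Banach spaces*, Nonlinear Anal. 73 (2010), 122–135.

[16] S. Saejung and P. Yotkaew, *Approximation of zeros of inverse strongly monotone operators in Banach spaces*, Nonlinear Anal. 75 (2012), 742–750.

[17] M. V. Solodov and B. F. Svaiter, *A hybrid projection-proximal point algorithm*, J. Convex Anal. 6 (1999), 59–70.

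[18] W. Takahashi, Y. Takeuchi and R. Kubota, *Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl. 341 (2008), 276–286.

[19] M. O. Uba, *Strong convergence for countable generalized Bregman nonexpansive-type mappings with equilibrium and variational inequality constraints*, arXiv:2608.04427.

[20] L. Zhang and J. Chen, *A hybrid iterative method of solution for mixed equilibrium and optimization problems*, East Asian Math. J. 26 (2010), no. 1, 25–38.
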